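# Sharp stability and sample complexity bounds for dynamic programming with Epstein–Zin preferences and bounded utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the transition probability of a Markov decision process with Epstein–Zin preferences must be known. Let $\gamma$ be the relative risk aversion, $1/\rho$ the elasticity of intertemporal substitution, and $\theta=(1-\gamma)/(1-\rho)$. We assume that the discount factor satisfies $\beta\ge1/2$ and that the per-period utility satisfies $1/L\le u^{1-\rho}\le1$. Errors in the lifetime utility $v$ are measured by the supremum norm of $v^{1-\rho}$. Consider finite models with $m$ state-action pairs, and let $\varepsilon$ and $\delta$ be small. The number of simulated transitions that is necessary and sufficient to find the value, or an optimal policy, to within $\varepsilon$ with probability $1-\delta$ is
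$$\frac{\Gamma\,m\ln(m/\delta)}{(1-\beta)\varepsilon^2},$$
up to constants depending only on $\theta$. The factor $\Gamma$ is explicit and changes its form at $\theta=-1$, $0$ and $2$. It stays bounded as $L\to\infty$ if and only if $\theta>0$, which is the range covered by the contraction argument of Jaśkiewicz and Nowak. We also give the corresponding results for relative errors, and sharp perturbation bounds for Borel models.

## 1. Introduction

With additive utility, the value of a discounted Markov decision process (MDP) is the fixed point of a contraction. The cost of not knowing the transition probability is also well understood. If lifetime utilities lie in $[0,1]$, then accuracy $\varepsilon$ requires about $(1-\beta)^{-1}\varepsilon^{-2}$ observed transitions from each state-action pair. Azar et al. (2013) proved this for the value function. Agarwal et al. (2020) and Li et al. (2024) obtained matching bounds for policies, up to logarithmic factors.

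Building on Kreps and Porteus (1978), Epstein and Zin (1989) replaced the additive recursion by
$$v_n=\Big[(1-\beta)u_n^{1-\rho}+\beta\big(\mathbb E_nv_{n+1}^{1-\gamma}\big)^{1/\theta}\Big]^{\frac1{1-\rho}},\qquad\theta=\frac{1-\gamma}{1-\rho}.$$
Marinacci and Montrucchio (2010) studied such recursions with the Thompson metric, and Ren and Stachurski (2021) solved the Bellman equation with Du's fixed point theorem. Both methods rely on boundary conditions, such as a positive lower bound on $u^{1-\rho}$. Bloise et al. (2024) discuss the failure of uniqueness for general aggregators.

Our starting point is the paper of Jaśkiewicz and Nowak (2024). They showed that for $\theta>0$ a power transformation makes the Bellman operator a Banach contraction. Their error estimates use only an upper bound on $u^{1-\rho}$, just as in the additive case. They doubted that the approach extends to $\rho<1<\gamma$, the case used by Bansal and Yaron (2004). Later, Jaśkiewicz and Nowak (2026) covered all parameter values for utilities that are bounded and bounded away from zero.

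We ask how far the analogy with additive utility, and the freedom from boundary conditions, persist when the transition probability is perturbed or estimated. We assume that $\beta\ge1/2$ and $1/L\le u^{1-\rho}\le1$, and we measure errors in the variable $v^{1-\rho}$. We prove a lower bound for all sampling procedures on finite models, and we show that solving the empirical model attains it. For small $\varepsilon$ there are four regimes.

- For $0<\theta\le2$, the sample size has the same order as for additive utility.
- For $\theta>2$, it is bounded uniformly in $L$, but $\varepsilon^{-2}$ deteriorates to $\varepsilon^{-\theta}$ for large $L$. This happens although the operator is a $\beta$-contraction.
- For $\theta\le-1$, it grows like $L^{|\theta|}$.
- For $-1<\theta<0$, it grows like $L^{2|\theta|/(1+|\theta|)}$. This is faster than the cost of estimating a single certainty equivalent.

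The closest results for non-additive preferences concern the recursive entropic risk measure (Mortensen and Talebi, 2025; Bahrami et al., 2026) and optimised certainty equivalents (Mortensen and Talebi, 2026). These models have an additive time aggregator and a certainty equivalent that commutes with adding constants. The Epstein–Zin model in general does not, and we know of no earlier minimax bound for Epstein–Zin MDPs.

Our lower bounds use a waiting state with an unknown exit probability, as in Azar et al. (2013). For the upper bounds we compose the value function with a concave function whose curvature absorbs the sampling error, in the spirit of the special functions of Burkholder (1984). We also use the idea of Agarwal et al. (2020) of freezing the value at one state. We replace their net of frozen values by a monotonicity argument, so our bounds have no logarithmic gap.

Section 2 describes the model and states the results, and Section 3 contains the proofs. Section 4 compares the results with the contraction estimates, and Section 5 concludes.

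## 2. The model and main results

### 2.1. Preliminaries

Let $\mu,\nu$ be probability measures on a Borel space $S$. For a bounded Borel function $Y$, we write $\mu Y$ for its integral and $\sigma_\mu(Y)$ for its standard deviation. The Hellinger distance is defined by $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. For $Y$ with values in an interval of length $\Delta$, we shall use the inequality
$$|\mu Y-\nu Y|\le\sqrt\eta\,\min\{\sigma_\mu(Y),\sigma_\nu(Y)\}+\eta\Delta.\tag{1}$$

**Proposition 1.** *(a) Inequality (1) holds if $\eta\ge4h^2(\mu,\nu)$.*

*(b) Let $Y$ be fixed, let $\alpha\in(0,1)$, and let $\nu$ be the empirical measure of $N\ge2$ independent draws from $\mu$. If $\eta\ge5\ln(8/\alpha)/N$, then (1) holds with probability at least $1-\alpha$.*

**Proof.** (a) If $p,p'$ are densities of $\mu,\nu$, then
$$p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2.$$
Multiply by $Y-\mu Y$ and integrate. The Cauchy–Schwarz inequality gives $|\mu Y-\nu Y|\le2h\sigma_\mu(Y)+h^2\Delta$. Now exchange $\mu$ and $\nu$.

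(b) We may assume that $0\le Y\le1$ and $\Delta=1$. By Theorems 3 and 4 in Maurer and Pontil (2009), each of the inequalities
$$\mu Y-\nu Y\le\sigma_\mu(Y)\sqrt{\frac{2t}N}+\frac t{3N},\qquad\mu Y-\nu Y\le\sigma_\nu(Y)\sqrt{\frac{2t}{N-1}}+\frac{7t}{3(N-1)}$$
fails with probability at most $2e^{-t}$. Apply them to $Y$ and $1-Y$ with $t=\ln(8/\alpha)$. $\Box$

### 2.2. Markov decision processes with bounded utilities

The model consists of the following objects.

1. A Borel state space $S$, non-empty action sets $A(s)$, and the Borel set $\mathbb K$ of feasible pairs $(s,a)$.
2. A transition probability $q_{sa}=q(\cdot|s,a)$ from $\mathbb K$ to $S$.
3. A Borel per-period utility $u:\mathbb K\to(0,\infty)$.
4. A discount factor $\beta$ and parameters $0<\rho\ne1$, $0<\gamma\ne1$.

Put $\theta=(1-\gamma)/(1-\rho)$, $\lambda=1-\beta$ and $b=u^{1-\rho}$. For a given $L\ge2$ we assume:

**(A)** $\quad1/2\le\beta<1$, and $1/L\le b(s,a)\le1$ for all $(s,a)\in\mathbb K$.

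Since the preferences are homogeneous, the upper bound $1$ is a normalisation. The lower bound is the boundary condition whose role we wish to measure.

In the variable $w=v^{1-\rho}$, the Bellman equation reads
$$w(s)=\operatorname*{opt}_{a\in A(s)}\Big[\lambda b(s,a)+\beta\big(q_{sa}w^\theta\big)^{1/\theta}\Big],\tag{2}$$
where opt is the supremum if $\rho<1$ and the infimum if $\rho>1$. In the variable $V=w^\theta=v^{1-\gamma}$ it becomes $V=TV$, where
$$TV(s)=\operatorname*{opt}_{a\in A(s)}\psi_{b(s,a)}(q_{sa}V),\qquad\psi_b(x)=(\lambda b+\beta x^{1/\theta})^\theta.$$
Here opt is the supremum if $\gamma<1$ and the infimum if $\gamma>1$. A *policy* is a Borel selector $f(s)\in A(s)$. Its operator $T_f$ is obtained by replacing $A(s)$ with $\{f(s)\}$.

Each $\psi_b$ is increasing on $(0,\infty)$ and maps the interval
$$I=\{w^\theta:1/L\le w\le1\}$$
into itself. Moreover, the elasticity
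$$\frac{x\psi_b'(x)}{\psi_b(x)}=\frac{\beta x^{1/\theta}}{\lambda b+\beta x^{1/\theta}}\tag{3}$$
is bounded away from $1$ when $b\ge1/L$ and $x$ lies in a compact subset of $(0,\infty)$. Hence $T_f$ is a contraction on the Borel functions $S\to I$ in the Thompson metric $\sup|\ln V-\ln V'|$. We denote its fixed point by $V_f=w_f^\theta$.

In a finite model the same argument gives the fixed point $V_*=w_*^\theta$ of $T$. In a Borel model we assume that $T$ has a Borel fixed point $V_*:S\to I$. Sufficient conditions are given in Theorem 8 of Jaśkiewicz and Nowak (2026), and uniqueness follows from Lemma 1 below. A policy $f$ is *optimal* if $T_fV_*=V_*$.

We use the absolute and the relative error,
$$d_{\rm a}(w,w')=\sup_s|w(s)-w'(s)|,\qquad d_{\rm r}(w,w')=\sup_s|\ln w(s)-\ln w'(s)|.$$
The second equals $|1-\rho|\sup|\ln v-\ln v'|$, so it measures proportional losses of lifetime utility. Note that $d_{\rm a}\le d_{\rm r}$ for functions with values in $(0,1]$.

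Fix $d\in\{d_{\rm a},d_{\rm r}\}$ and $\varepsilon\in(0,1]$. Define $\Gamma$ by the following table.

| Range of $\theta$ | $d=d_{\rm a}$ | $d=d_{\rm r}$ |
|---|---|---|
| $\theta>2$ | $\min\{L,1/\varepsilon\}^{\theta-2}$ | $L^\theta$ |
| $0<\theta\le2$ | $1$ | $L^\theta$ |
| $-1<\theta<0$ | $L^{2\lvert\theta\rvert/(1+\lvert\theta\rvert)}$ | $L^{2\lvert\theta\rvert/(1+\lvert\theta\rvert)}$ |
| $\theta\le-1$ | $L^{\lvert\theta\rvert}$ | $L^{\lvert\theta\rvert}$ |

All our results are expressed through the number
$$\Lambda=\frac{\Gamma}{(1-\beta)\varepsilon^2}.$$
Throughout the paper, $c$, $C$ and $\varepsilon_0\le1$ are positive constants that depend only on $\theta$. The same holds for the constants implicit in $O(\cdot)$ and $\asymp$. The values of $c$ and $C$ may change from line to line.

### 2.3. Main results on perturbations

Let $q'$ be another transition probability, with the other data unchanged, and let $w_*'$ solve (2) for $q'$. Put $h(q,q')=\sup_{\mathbb K}h(q_{sa},q'_{sa})$. The value $w_f$ of a policy is always computed under $q$.

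**Theorem 1.** *Assume (A) and let $0<\varepsilon\le\varepsilon_0$.*

*(a) If $h^2(q,q')\le c/\Lambda$, then $d(w_*',w_*)\le\varepsilon$. Moreover, $d(w_f,w_*)\le\varepsilon$ for every policy $f$ that is optimal under $q'$.*

*(b) There is a model with four states and two transition probabilities $q,q'$ such that $h^2(q,q')\le C/\Lambda$ and $d(w'_*,w_*)>2\varepsilon$. Moreover, $d(w_f,w_*)>2\varepsilon$ for the policy $f$ that is optimal under $q'$.*

### 2.4. Main results on sampling

Now let the model be finite, with $m=|\mathbb K|$. A *procedure* knows all the data except $q$. In one *call*, it selects a pair $(s,a)$ and receives an independent draw from $q_{sa}$. The selection may be randomised and may depend on earlier draws. At the end, the procedure returns a function $\widehat w$ or a policy $f$. It *succeeds* if $d(\widehat w,w_*)\le\varepsilon$ or $d(w_f,w_*)\le\varepsilon$, respectively.

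**Theorem 2.** *Let $0<\varepsilon\le\varepsilon_0$, $0<\delta\le1/100$ and $m\ge5$. Suppose that a procedure makes at most $n$ calls and succeeds with probability at least $1-\delta$ in every model with $m$ pairs that satisfies (A). Then*
$$n\ge c\,m\Lambda\ln(m/\delta).$$

The *empirical model* is obtained by making $N$ calls at every pair and replacing $q_{sa}$ with the empirical measure $\widehat q_{sa}$. Let $\widehat w$ solve its Bellman equation.

**Theorem 3.** *Assume (A), and let $0<\varepsilon\le1$ and $0<\delta\le1/100$. If $N\ge C\Lambda\ln(m/\delta)$, then with probability at least $1-\delta$ the following assertions hold.*

*(a) $d(\widehat w,w_*)\le\varepsilon$.*

*(b) $d(w_f,w_*)\le\varepsilon$ for every optimal policy $f$ of the empirical model.*

**Corollary 1.** *Let $\beta\in[1/2,1)$, $d=d_{\rm a}$, and let $\varepsilon,\delta,m$ be as in Theorem 2. Consider all finite models with $m$ pairs and $0<u^{1-\rho}\le1$.*

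*(a) If $\theta>0$, the number of calls that is necessary and sufficient for success with probability $1-\delta$ is of order*
$$\frac{m\ln(m/\delta)}{(1-\beta)\,\varepsilon^{\max\{2,\theta\}}}.$$

*(b) If $\theta<0$, no finite number of calls is sufficient.*

Indeed, every such model satisfies (A) for some $L$, and the empirical model does not depend on $L$. It remains to take the supremum of $\Lambda$ over $L$ in Theorems 2 and 3.

**Remark 1.** For $\theta=1$, equation (2) is the additive Bellman equation. In this case Theorem 3(b) removes the horizon $1/(1-\beta)$ from the logarithm in the policy bounds of Agarwal et al. (2020) and Li et al. (2024).

**Remark 2.** We do not treat the unbounded utilities allowed by Jaśkiewicz and Nowak (2024). Nor do we claim that our constants have the best dependence on $\theta$.

## 3. Proofs of Theorems 1–3

We begin with a standard comparison principle.

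**Lemma 1.** *Let $T$ be the Bellman operator, or a policy operator, of a model satisfying (A). Let $U,W$ be positive Borel functions that are bounded and bounded away from zero. Suppose that at each $s$, either $U(s)\le W(s)$, or both $U(s)\le TU(s)$ and $TW(s)\le W(s)$. Then $U\le W$.*

**Proof.** Suppose that $t=\sup U/W>1$. By (3), there is $\kappa\in(0,1)$ with $T(tW)\le t^\kappa TW$. At a state of the second kind, $U\le TU\le T(tW)\le t^\kappa W$. Thus $U\le t^\kappa W$ everywhere, contrary to the definition of $t$. $\Box$

### 3.1. Lower bounds

Consider the following model with four states and five pairs.

- The states $s_2$ and $s_3$ are absorbing.
- From $s_1$ the process moves to $s_2$ with probability $p$, and otherwise stays at $s_1$.
- At $s_0$ there are two actions. The *safe* action leads to $s_3$. The *risky* action leads to $s_1$ with probability $\pi$, and otherwise to $s_2$.

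We put $b=1/L$ at $s_0$, and we write $b_i$ for the value of $b$ at $s_i$, $i=1,2,3$.

**Lemma 2.** *Let $\varepsilon\le\varepsilon_0$. There are $\pi\in(0,1]$, $b_1,b_2,b_3\in[1/L,1]$ and $p_0,p_1\in(0,1)$ such that*
$$\chi:=\frac{(p_0-p_1)^2}{\min_ip_i(1-p_i)}\le\frac C\Lambda\tag{4}$$
*and the two models with $p=p_0$ and $p=p_1$ have the following properties. Their optimal values at $s_0$ are at $d$-distance greater than $2\varepsilon$. Their optimal actions at $s_0$ differ. In each model, the wrong action gives a value at $s_0$ at $d$-distance greater than $2\varepsilon$ from the optimal one.*

**Proof.** Let
$$M_i=\big(\pi w_*(s_1)^\theta+(1-\pi)b_2^\theta\big)^{1/\theta}\in[1/L,1]$$
be computed with $p=p_i$, and put $b_3=(M_0+M_1)/2$. In model $i$, the two actions at $s_0$ give the values $\lambda/L+\beta M_i$ and $\lambda/L+\beta b_3$. These numbers differ by at least $|M_0-M_1|/4$, and neither exceeds $\max\{M_0,M_1\}$. If $M_0\ne M_1$, the risky action is optimal in exactly one of the models. It is therefore enough to obtain (4) together with
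$$|M_0-M_1|\ge9\varepsilon\quad\text{for }d_{\rm a},\qquad|M_0-M_1|\ge9\varepsilon\max\{M_0,M_1\}\quad\text{for }d_{\rm r}.\tag{5}$$

**Construction 1: a rare transition.** Let $\pi=1$, and suppose that $Q:=(b_2/b_1)^\theta\ge2^{|\theta|}$. Let $t$ range over $[9/8,5/4]$ if $\theta>0$, and over $[13/16,15/16]$ if $\theta<0$. Put
$$\tilde t=t+\frac\lambda\beta(t-1),\qquad p(t)=\frac{\tilde t^{\,\theta}-t^\theta}{Q-t^\theta}.$$
Since $\lambda\le\beta$, we have $5/8\le\tilde t\le3/2$. Hence $t^\theta<\tilde t^{\,\theta}\le(4/5)^{|\theta|}Q$, and so $0<p(t)\le1-c$. Since $\lambda+\beta\tilde t=t$, equation (2) with $p=p(t)$ is solved by $w_*(s_1)=b_1t$.

The numerator of $p(t)$ is of order $\lambda$, and its derivative $\theta(\tilde t^{\,\theta-1}/\beta-t^{\theta-1})$ is $O(\lambda)$. The denominator is of order $Q$, and its derivative is $O(1)$. Thus $p(t)\asymp\lambda/Q$ and $p'(t)=O(\lambda/Q)$. For $p_i=p(t_i)$ we obtain
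$$M_i=b_1t_i,\qquad\chi\le C\lambda(t_0-t_1)^2/Q.$$
Let $\varepsilon\le1/144$. Each of the following choices is admissible and satisfies (5).

- If $\theta<0$, take $b_1=1$, $b_2=1/L$ and $|t_0-t_1|=12\varepsilon$. Then $\chi\le C\lambda\varepsilon^2L^{-|\theta|}$.
- If $\theta>0$ and $d=d_{\rm r}$, take $b_1=1/L$, $b_2=1$ and $|t_0-t_1|=12\varepsilon$. Then $\chi\le C\lambda\varepsilon^2L^{-\theta}$.
- If $\theta>0$ and $d=d_{\rm a}$, take $b_2=1$ and $|t_0-t_1|=9\varepsilon/b_1$. Here $b_1=1/2$ for $\theta\le2$, and $b_1=\max\{1/L,72\varepsilon\}$ for $\theta>2$. Then $\chi\le C\lambda\varepsilon^2b_1^{\theta-2}$.

This proves (4) unless $-1<\theta<0$.

**Construction 2: a nearly critical state.** Let $\theta=-k$ with $0<k<1$. Put $X=L^{k/(1+k)}$, so that $\Gamma=X^2$. If $X$ is bounded by a constant depending on $k$, Construction 1 already gives (4). We may therefore assume that $X$ is large.

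Take $b_1=1/L$, $b_2=1$ and $\pi=1/X$. For $t\in[1,2]$, put
$$p(t)=\frac{1-\beta^k(1-\lambda t^{1/k}/X)^{-k}}{1-1/(tX)}.$$
We have $k\lambda\le1-\beta^k\le\lambda\le1/2$. The numerator equals $1-\beta^k+O(\lambda/X)$ and has derivative $O(\lambda/X)$. The denominator equals $1+O(1/X)$ and has derivative $O(1/X)$. Hence, for large $X$,
$$k\lambda/2\le p(t)\le3/4,\qquad p'(t)=O(\lambda/X).\tag{6}$$

Let $x=tX$ and $p=p(t)$. Then $(1-p)x+p=x\beta^k(1-\lambda t^{1/k}/X)^{-k}$. Since $X^{1+1/k}=L$, it follows that
$$\frac\lambda L+\beta\big((1-p)x+p\big)^{-1/k}=\frac\lambda L+x^{-1/k}\Big(1-\frac{\lambda t^{1/k}}X\Big)=x^{-1/k}.$$
Thus $V_*(s_1)=tX$. For $p_i=p(t_i)$ we get $M_i=(t_i+1-1/X)^{-1/k}\le1$, and so $|M_0-M_1|\ge c|t_0-t_1|$. If $\varepsilon_0$ is small, we can satisfy (5) with $|t_0-t_1|=C\varepsilon\le1$. By (6), $\chi\le C\lambda\varepsilon^2/X^2$, which is (4). $\Box$

The number $\chi$ bounds the chi-square divergences between the Bernoulli laws with parameters $p_0$ and $p_1$. It therefore also bounds their squared Hellinger distance and both Kullback–Leibler divergences. In particular, Lemma 2 proves **Theorem 1(b)**.

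**Proof of Theorem 2.** Take $J=\lfloor m/5\rfloor$ disjoint copies of the model in Lemma 2, and add absorbing states so that there are $m$ pairs. Choose $\omega$ uniformly from $\{0,1\}^J$, and use $p=p_{\omega_j}$ in copy $j$. By Lemma 2, a successful output of either kind determines $\omega$.

Let $\ell_j$ be the log-likelihood ratio of the true value $\omega_j$ against $1-\omega_j$, computed from the draws at the state $s_1$ of copy $j$. The number $|\ell_j|$ depends only on the observations. The rule for selecting calls does not involve $\omega$, so the posterior law of $\omega$ is a product measure. Given the observations, any guess of $\omega$ is therefore correct with probability at most
$$\prod_j\big(1+e^{-|\ell_j|}\big)^{-1}\le\Big(1+\sum_je^{-|\ell_j|}\Big)^{-1}.\tag{7}$$

Each call adds at most $\chi$ to the expectation of $\sum_j\ell_j$, so $\mathbb E\sum_j\ell_j\le n\chi$. Moreover, $\mathbb Ee^{-\ell_j}=1$ and $|\ell_j|\le\ell_j+2e^{-\ell_j-1}$. Hence
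$$\mathbb E\,\frac1J\sum_j|\ell_j|\le\frac{n\chi}J+1.$$
By the inequalities of Markov and Jensen, with probability at least $1/2$ we have
$$\sum_je^{-|\ell_j|}\ge B:=J\exp(-2n\chi/J-2).$$
Now (7) gives $\delta\ge B/(2+2B)$, and so $B\le4\delta$. Since $J/\delta\ge100$,
$$\frac{2n\chi}J\ge\ln\frac J{4e^2\delta}\ge\frac14\ln\frac J\delta.$$
The assertion follows from (4) and $J\ge m/9$. $\Box$

### 3.2. Barriers

Let $\Phi:I\to(0,\infty)$ be strictly increasing and continuously differentiable, with $\Phi(x)\ge x$. Let $\Delta$ be the length of $\Phi(I)$. We call $\Phi$ an *$\eta$-barrier* if there is a function $D:I\to[\Delta,\infty)$ such that, for all $x,y\in I$ and $b\in[1/L,1]$,

**(C1)** $\quad\Phi(y)\le\Phi(x)+\Phi'(x)(y-x)-(\Phi(y)-\Phi(x))^2/D(x)$,

**(C2)** $\quad\psi_b\big(\Phi(x)+2\eta D(x)\big)\le\Phi(\psi_b(x))$.

For $y\in I$, put $\Psi(y)=\min\{x\in I:\Phi(x)\ge y\}$. This function is continuous and non-decreasing, and
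$$\Psi(y)\le x\iff y\le\Phi(x)\qquad(x,y\in I).\tag{8}$$
We say that $\mu$ and $\nu$ *agree along* a Borel function $W:S\to I$ if (1) holds for both $Y=\Phi(W)$ and $Y=\Phi(\Psi(W))$. This relation is symmetric in $\mu$ and $\nu$.

**Lemma 3.** *Let $\Phi$ be an $\eta$-barrier, and let $\mu,\nu$ agree along $W$. Then, for every $b\in[1/L,1]$,*
$$\psi_b\big(\nu\Phi(W)\big)\le\Phi\big(\psi_b(\mu W)\big),\qquad\psi_b\big(\nu\Psi(W)\big)\ge\Psi\big(\psi_b(\mu W)\big).$$

**Proof.** Put $x=\mu W$, $Y=\Phi(W)$ and $\sigma=\sigma_\mu(Y)$. Integrating (C1) with $y=W$ gives $\mu Y\le\Phi(x)-\sigma^2/D(x)$. By (1),
$$\nu Y\le\Phi(x)-\frac{\sigma^2}{D(x)}+\sqrt\eta\,\sigma+\eta\Delta\le\Phi(x)+\frac54\eta D(x).$$
The first inequality now follows from (C2).

Apply the same argument to $\Psi(W)$, with $\mu$ and $\nu$ exchanged. Since $W\le\Phi(\Psi(W))$, we get
$$\psi_b(\mu W)\le\psi_b\big(\mu\Phi(\Psi(W))\big)\le\Phi\big(\psi_b(\nu\Psi(W))\big).$$
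By (8), this is the second inequality. $\Box$

**Lemma 4.** *For every $\varepsilon\in(0,1]$ there is an $\eta$-barrier with $\eta=c/\Lambda$ such that, for all $V,V':S\to I$,*
$$\Psi(V)\le V'\le\Phi(V)\quad\Longrightarrow\quad d\big(V^{1/\theta},(V')^{1/\theta}\big)\le\varepsilon/2.\tag{9}$$

**Proof.** By (8), the hypothesis of (9) says that $V'\le\Phi(V)$ and $V\le\Phi(V')$. In each case below, (9) thus follows from an upper bound on $\Phi$. We use a parameter $\tau\in(0,1]$ proportional to $\varepsilon$.

First let $\theta>0$, so that $I=[L^{-\theta},1]$. Put
$$\Phi_0(x)=\frac{(1+\tau)x}{1+\tau x}.$$
On $I$ we have $x\le\Phi_0(x)\le\min\{1,(1+\tau)x\}$. A direct calculation gives
$$\Phi_0(x)+\Phi_0'(x)(y-x)-\Phi_0(y)=\frac{\tau(1+\tau y)}{1+\tau}\big(\Phi_0(y)-\Phi_0(x)\big)^2.$$
Hence $\Phi_0$ satisfies (C1) with $D=2/\tau$.

The function $\varphi(w)=\Phi_0(w^\theta)^{1/\theta}$ has the decreasing derivative $(1+\tau)^{1/\theta}(1+\tau w^\theta)^{-1-1/\theta}$. So $\varphi$ is concave, and $\varphi(b)\ge b$. Consequently,
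$$\varphi(\lambda b+\beta w)\ge\lambda b+\beta\varphi(w),\quad\text{that is,}\quad\Phi_0(\psi_b(x))\ge\psi_b(\Phi_0(x)).\tag{10}$$

**Case 1: $0<\theta\le1$.** Let $\xi=1$ for $d_{\rm a}$ and $\xi=L^{-\theta}$ for $d_{\rm r}$. Take $\tau=\theta\varepsilon/4$, $\Phi=\Phi_0+\tau\xi$ and $D=2/\tau$.

We have $\psi_b'\le\beta^\theta$, which is the contraction estimate of Jaśkiewicz and Nowak (2024). By (10),
$$\psi_b(\Phi(x)+2\eta D)\le\Phi_0(\psi_b(x))+\beta^\theta(\tau\xi+4\eta/\tau).$$
Since $1-\beta^\theta\ge\theta\lambda$, condition (C2) holds for $\eta=\theta\lambda\tau^2\xi/4$.

For $d_{\rm a}$ we have $\Phi(x)\le x+2\tau$, and $x\mapsto x^{1/\theta}$ is $1/\theta$-Lipschitz on $I$. For $d_{\rm r}$ we have $\Phi(x)\le(1+2\tau)x$. In both cases (9) follows.

**Case 2: $\theta>1$ and $d=d_{\rm r}$.** Take $\tau=\varepsilon/4$, $\Phi=(1+\tau)^\theta\Phi_0$ and $D=2^{\theta+1}/\tau$. Then (C1) holds, and $\Phi(x)\le(1+\tau)^{2\theta}x$ gives (9).

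Put $\zeta=\Phi(x)^{1/\theta}\ge1/L$. By (10),
$$\Phi(\psi_b(x))^{1/\theta}\ge(1+\tau)\lambda b+\beta\zeta\ge\lambda b+\beta(\zeta+\lambda\tau/L).$$
Also $(\zeta+\lambda\tau/L)^\theta\ge\Phi(x)+\lambda\tau L^{-\theta}$. Thus (C2) holds if $2\eta D\le\lambda\tau L^{-\theta}$, which allows $\eta=c\lambda\varepsilon^2L^{-\theta}$.

**Case 3: $\theta>1$ and $d=d_{\rm a}$.** Take $\tau=\varepsilon/2$ and $\Phi(x)=(x^{1/\theta}+\tau)^\theta$. Then (9) is immediate.

Fix $x\in I$ and put $\zeta_0=x^{1/\theta}+\tau$. At a point $t=\zeta^\theta\in\Phi(I)$, the inverse of $\Phi$ has derivative $(1-\tau/\zeta)^{\theta-1}$. Therefore
$$\Phi(x)+\Phi'(x)(y-x)-\Phi(y)=\int_{\Phi(x)}^{\Phi(y)}\big(R(t)^{\theta-1}-1\big)\,dt,\qquad R(t)=\frac{1-\tau/\zeta}{1-\tau/\zeta_0}.$$
The integrand has the sign of $t-\Phi(x)$. Since $\zeta,\zeta_0\in(\tau,2]$,
$$|R(t)-1|=\frac{\tau|\zeta-\zeta_0|}{\zeta(\zeta_0-\tau)}\ge\frac{\tau|\zeta-\zeta_0|}{2\zeta_0},$$
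and the last expression is at most $1$.

For all $R>0$ we have $|R^{\theta-1}-1|\ge c\min\{|R-1|,1\}$. We also have $|t-\Phi(x)|\le C|\zeta-\zeta_0|$. So the integrand has absolute value at least $c\tau|t-\Phi(x)|/\zeta_0$. This proves (C1) with $D(x)=C\zeta_0/\tau$, where we take $C\ge2^\theta\ge\Delta$.

Next,
$$\Phi(\psi_b(x))^{1/\theta}=\lambda b+\beta\zeta_0+\lambda\tau\ge\lambda b+\beta(\zeta_0+\lambda\tau),$$
and $(\zeta_0+\lambda\tau)^\theta\ge\Phi(x)+\lambda\tau\zeta_0^{\theta-1}$. Thus (C2) holds if $\eta\le c\lambda\tau^2\zeta_0^{\theta-2}$ for all $x$. Since $\max\{\tau,1/L\}\le\zeta_0\le2$, we may take $\eta=c/\Lambda$.

**Case 4: $\theta=-k<0$.** Now $I=[1,L^k]$ and $\Gamma=\max\{L^k,X^2\}$, where $X=L^{k/(1+k)}$. Fix $b$, and write $\psi=\psi_b$ and $z=\lambda bx^{1/k}/\beta$. Then
$$\psi(x)=x\beta^{-k}(1+z)^{-k},\qquad\psi'(x)=\beta^{-k}(1+z)^{-k-1}.$$
In particular, $\psi$ is concave on $(0,\infty)$.

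For a function $g$ on $I$, put $\mathcal S[g]=g(\psi(x))/\psi'(x)-g(x)$. This expression is linear in $g$, and
$$\mathcal S[1]=\beta^k(1+z)^{k+1}-1,\qquad\mathcal S[x]=xz,\qquad\mathcal S[x^2]=x^2\big(\beta^{-k}(1+z)^{1-k}-1\big).$$

By concavity, $1\le\psi(1)\le\psi(x)+\psi'(x)(1-x)$. This means that $\mathcal S[x-1]\ge0$. If $z\le k\lambda/(2k+2)$, then $\beta^k(1+z)^{k+1}\le e^{-k\lambda/2}$, and so $\mathcal S[x-1]\ge c\lambda$. Otherwise $xz\ge c\lambda$. In both situations,
$$\mathcal S[2x-1]=xz+\mathcal S[x-1]\ge c(\lambda+xz).\tag{11}$$

We claim that $\lambda x^2/\Gamma\le\lambda+xz$ on $I$. Indeed,
$$xz\ge\lambda x(x/L^k)^{1/k}=\lambda(x/X)^{1+1/k}.$$
For $k\ge1$ the claim follows from $x/L^k\le(x/L^k)^{1/k}$. For $k<1$ it follows from $(x/X)^2\le1+(x/X)^{1+1/k}$. Since also $x\le\Gamma$, we obtain
$$\frac{\mathcal S[x^2]}\Gamma\le C\,\frac{x^2}\Gamma(\lambda+z)\le C(\lambda+xz).\tag{12}$$

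By (11) and (12), there is $c_1\in(0,1/2]$, depending only on $k$, such that
$$g(x)=2x-1-c_1x^2/\Gamma$$
satisfies $\mathcal S[g]\ge c\lambda$ for all $x$ and $b$. On $I$ we have $0<g(x)\le2x$ and $1\le g'(x)\le2$.

Take $\tau=\min\{1,k\}\varepsilon/4$ and $\Phi(x)=x+\tau g(x)$. Then $1\le\Phi'\le3$ and $\Phi''=-2c_1\tau/\Gamma$. Hence (C1) holds with $D=9\Gamma/(c_1\tau)\ge\Delta$. If $2\eta D\le\tau\mathcal S[g]$, the concavity of $\psi$ gives
$$\psi(\Phi(x)+2\eta D)\le\psi(x)+\psi'(x)\big(\tau g(x)+2\eta D\big)\le\psi(x)+\tau g(\psi(x)).$$
Thus (C2) holds with $\eta=c\lambda\varepsilon^2/\Gamma$. Finally, $\Phi(x)\le(1+2\tau)x$ gives (9) for $d_{\rm r}$, and hence for $d_{\rm a}$. $\Box$

### 3.3. Upper bounds

From now on, $\Phi$ and $\eta$ are those of Lemma 4.

**Lemma 5.** *Let $T,T'$ be the Bellman operators for $q,q'$, or the operators of one policy for $q,q'$. Let $V,V'$ be their fixed points. If $q_{sa}$ and $q'_{sa}$ agree along $V$ for every $(s,a)$, then $d(V^{1/\theta},(V')^{1/\theta})\le\varepsilon/2$.*

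**Proof.** The functions $\Phi$ and $\Psi$ commute with suprema and infima. By Lemma 3,
$$T'\Phi(V)\le\Phi(TV)=\Phi(V),\qquad T'\Psi(V)\ge\Psi(TV)=\Psi(V).$$
Lemma 1 gives $\Psi(V)\le V'\le\Phi(V)$, and (9) applies. $\Box$

**Proof of Theorem 1(a).** Let $4h^2(q,q')\le\eta$. By Proposition 1(a), $q_{sa}$ and $q'_{sa}$ agree along every $W$. Lemma 5 for the Bellman operators gives $d(w'_*,w_*)\le\varepsilon/2$. If $f$ is optimal under $q'$, Lemma 5 for the operators of $f$ gives $d(w_f,w'_*)\le\varepsilon/2$. $\Box$

**Proof of Theorem 3.** Put $\alpha=\delta/(3m)$. Choose $C$ so large that $N\ge2$ and $N\ge5\ln(16/\alpha)/\eta$. By Proposition 1(b), for each pair $(s,a)$ and each fixed $W:S\to I$,
$$\mathbb P\big(q_{sa}\text{ and }\widehat q_{sa}\text{ do not agree along }W\big)\le\alpha.\tag{13}$$
Take $W=V_*$. By Lemma 5, $d(\widehat w,w_*)\le\varepsilon/2$ with probability at least $1-m\alpha$.

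For assertion (b) we cannot take $W=\widehat V:=\widehat w^{\,\theta}$ in (13), since this function depends on the draws. Fix $(s,a)$, and write
$$H(W)=\psi_{b(s,a)}(q_{sa}W),\qquad\widehat H(W)=\psi_{b(s,a)}(\widehat q_{sa}W).$$
Let $E$ be the event that $a$ is optimal at $s$ in the empirical model, that is, $\widehat H(\widehat V)=\widehat V(s)$. We claim that, outside an event of probability at most $2\alpha$, the event $E$ implies
$$H(\Phi(\widehat V))\le\Phi(\widehat V(s))\qquad\text{and}\qquad H(\Psi(\widehat V))\ge\Psi(\widehat V(s)).\tag{14}$$

Condition on all draws at states other than $s$. Let $\mathcal W$ be the set of functions $W:S\to I$ that satisfy the empirical Bellman equation at all states other than $s$. This set is now fixed, and it contains $\widehat V$. By Lemma 1, it is totally ordered by the value $W(s)$.

On $E$, every $W\in\mathcal W$ satisfies
$$W\ge\widehat V\ \Longrightarrow\ \widehat H(W)\le W(s),\qquad W\le\widehat V\ \Longrightarrow\ \widehat H(W)\ge W(s).\tag{15}$$
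To see this, let $\widetilde T$ be the empirical Bellman operator with $A(s)$ replaced by $\{a\}$. On $E$, its fixed point is $\widehat V$. Suppose that $W\ge\widehat V$ and $\widehat H(W)>W(s)$. Then $W\le\widetilde TW$, so $W\le\widehat V$ by Lemma 1. Hence $W=\widehat V$, which contradicts the strict inequality. The second implication is proved in the same way.

Consider the fixed set
$$\mathcal W^+=\{W\in\mathcal W:H(\Phi(W))>\Phi(W(s))\}.$$
For $W\in\mathcal W^+$, put $E_W=E\cap\{\widehat V\le W\}$. On $E_W$, the measures $q_{sa}$ and $\widehat q_{sa}$ cannot agree along $W$. Otherwise Lemma 3 and (15) would give
$$H(\Phi(W))\le\Phi(\widehat H(W))\le\Phi(W(s)).$$
By (13), $E_W$ has conditional probability at most $\alpha$.

The events $E_W$ are nested, because $\mathcal W$ is totally ordered. The sample space is finite, so their union also has conditional probability at most $\alpha$. This union contains $E\cap\{\widehat V\in\mathcal W^+\}$.

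Similarly, let
$$\mathcal W^-=\{W\in\mathcal W:H(\Psi(W))<\Psi(W(s))\}.$$
For $W\in\mathcal W^-$, on the event $E\cap\{\widehat V\ge W\}$ agreement along $W$ would give $H(\Psi(W))\ge\Psi(\widehat H(W))\ge\Psi(W(s))$. These events are nested as well, so $E\cap\{\widehat V\in\mathcal W^-\}$ has conditional probability at most $\alpha$. This proves the claim.

Thus, with probability at least $1-2m\alpha$, inequalities (14) hold for all pairs $(s,a)$ that are optimal in the empirical model. For every optimal policy $f$ of that model, we then have $T_f\Phi(\widehat V)\le\Phi(\widehat V)$ and $T_f\Psi(\widehat V)\ge\Psi(\widehat V)$. Lemma 1 and (9) yield $d(w_f,\widehat w)\le\varepsilon/2$. The total probability of failure is at most $3m\alpha=\delta$, and the triangle inequality completes the proof. $\Box$

## 4. Remarks on contraction estimates and the sharp bounds

### 4.1. The range $\theta>0$

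For $0<\theta\le1$, the operator $T$ is a $\beta^\theta$-contraction in the supremum norm. The total variation distance is at most $h$, so the usual perturbation bound for contractions gives
$$\sup|V_*-V_*'|\le\frac{\beta^\theta}{1-\beta^\theta}\,h(q,q').$$
To guarantee accuracy $\varepsilon$, this bound requires $h$ of order $(1-\beta)\varepsilon$. By Theorem 1, the order $\sqrt{1-\beta}\,\varepsilon$ is sufficient for the absolute error, and no larger order is.

**Example 1.** The two numerical examples in Jaśkiewicz and Nowak (2024) have $\theta=1/2$ and $\theta=2$. For the absolute error, both lie in the range where the sample size has the additive order. Now take $\rho=2$ and $\gamma=10$, so that $\theta=9$. The operator in (2) is still a $\beta$-contraction. Nevertheless, without a lower bound on $u^{1-\rho}$, Corollary 1 requires a sample size proportional to $\varepsilon^{-9}$.

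### 4.2. The range $\theta<0$

Suppose that $w$ takes values in $[1/L,1]$. The variance of $w^\theta$ is then at most $L^{|\theta|}$ times its squared mean. By Proposition 1(b), a single certainty equivalent can be estimated with relative error $\varepsilon$ from $O(L^{|\theta|}\varepsilon^{-2}\ln(1/\delta))$ draws. For $d_{\rm r}$, the dynamic problem has the same dependence on $L$ unless $-1<\theta<0$.

Construction 2 explains the exception. When current utility has little weight, $\psi_b$ is close to multiplication by $\beta^\theta$, which exceeds $1$ for $\theta<0$. If the waiting probability $1-p$ is close to $\beta^{-\theta}$, the two factors nearly cancel. A relative change of $p$ is then amplified by a factor of order at least $X$. The transition that must be learned does not become rare, since $p\asymp1-\beta$ however large $L$ is.

**Example 2.** Let $U$ be the ratio of the upper and lower bounds on $u$, so that $L=U^{|1-\rho|}$. For the relative error, $\Gamma=U^{|1-\gamma|}$ outside the range $-1<\theta<0$. Inside this range, the exponent of $U$ is the harmonic mean of $|1-\gamma|$ and $|1-\rho|$. For the values $\rho=2/3$ and $\gamma=10$ of Bansal and Yaron (2004), we get $\Gamma=U^9$. For $\rho=1/2$ and $\gamma=5/4$ we get $\Gamma=U^{1/3}$, whereas a single certainty equivalent costs only $U^{1/4}$.

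## 5. Conclusions

We have found the sample complexity of finite Epstein–Zin MDPs with bounded positive utilities and $\beta\ge1/2$, for small $\varepsilon$ and $\delta$, up to constants depending only on $\theta$. The same quantity determines how large a Hellinger perturbation a Borel model can tolerate.

For the absolute error in $v^{1-\rho}$, the results mark two limits of the analogy with additive utility established by Jaśkiewicz and Nowak (2024). Guarantees that do not involve a lower bound on $u^{1-\rho}$ exist exactly when $\theta>0$. Hence no method, whether or not it uses a contraction, extends them to $\rho<1<\gamma$. These uniform guarantees have the additive order exactly when $0<\theta\le2$. The corresponding questions for unbounded utilities and weighted norms are not settled here.
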